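# Three quantity caps make Fisher's market hard: a dichotomy for piecewise-linear, concave utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that computing an exact equilibrium of Fisher's market is PPAD-complete even when the whole market has only three breakpoints. Three buyers each have a cap on the *quantity* of one good, and every other utility is linear. In contrast, any number of caps on the *money* spent is known to be tractable. We find the exact boundary for markets with both kinds of caps, under a non-satiation condition. Join a buyer to a good when the pair has a quantity cap, and let $\nu$ be the matching number of this graph. For $\nu\le2$ we compute an exact equilibrium in polynomial time, however many caps there are. For $\nu=3$ the problem is PPAD-hard. For every $\nu$ we compute an $\epsilon$-approximate equilibrium, with errors measured against the total money, in $(L/\epsilon)^{O(\nu+1)}$ time, where $L$ is the input length.

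## 1. Introduction

In Fisher's market, buyers with fixed budgets purchase divisible goods. An equilibrium is a vector of prices at which every buyer receives an optimal bundle and every good is sold. For linear utilities, equilibria solve the convex program of Eisenberg and Gale [2]. Devanur, Papadimitriou, Saberi and Vazirani [3] gave a combinatorial polynomial time algorithm, and Orlin [4] gave a strongly polynomial one.

Linear utilities cannot express diminishing returns. Ly and Imai [1] extended Orlin's scaling method to markets with a cap on the money that each buyer spends on each good, as a step toward piecewise-linear, concave utilities. Their model is a case of Vazirani's spending constraint utilities [5]. These have a convex program [6] and a strongly polynomial algorithm, due to Végh [7], for any number of pieces.

A piecewise-linear, concave utility in the usual sense has its breakpoints at quantities, and then the problem is much harder. Chen and Teng [8] and Vazirani and Yannakakis [9] proved PPAD-completeness for separable utilities. Hardness persists for capped linear functions [10] and for constant error [11,12]. Each of these reductions uses a number of breakpoints that grows with the instance. On the other side, Devanur and Kannan [13] gave a polynomial time algorithm for separable utilities when the total number of buyers or of goods is constant. It is natural to expect that a large linear market with a few non-linear buyers, or at least with a few breakpoints, is tractable too.

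Here we show that this is false, and we determine where tractability ends. Let $\nu$ be the largest number of quantity caps no two of which share a buyer or a good. Our algorithms assume that no buyer can be satiated, in the sense of condition (A) below.

- **Three breakpoints suffice for PPAD-completeness** of exact equilibrium, with all other utilities linear (Theorem 12). The numbers in the market are written in binary.
- **If $\nu\le2$, an exact equilibrium can be computed in polynomial time** (Theorem 6). For example, two buyers may have arbitrary separable piecewise-linear, concave utilities, or two goods may carry arbitrary quantity breakpoints. The rest of the market may have any linear or spending constraint utilities.
- **For constant $\nu$ there is a fully polynomial approximation scheme** (Theorem 7), with clearing errors measured against the total money. With three quantity caps, its dependence on $1/\epsilon$ cannot be made polylogarithmic, as it is in [1], unless PPAD is solvable in polynomial time.

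To our knowledge, neither hardness with a bounded number of breakpoints nor an exact polynomial algorithm for $\nu\le2$ was known. The reason for the hardness is that a *linear* market, although its prices respond monotonically to budgets, can evaluate an arbitrary circuit in the low-order digits of those prices. The three caps only feed the outputs back to the inputs.

The closest earlier result in spirit is Mehta's theorem [14] that rank-3 bimatrix games are PPAD-hard although they have an approximation scheme. We start from her fixed point problem. Our three capped buyers are inverters of the kind used in [11,12], run at exponentially large gain. The folding step in Lemma 9 follows an idea of Ben-Tal and Nemirovski [15]. Bisection over a parameterized convex problem was used for rank-1 games in [16], nested bisection under one monotonicity condition appears in [17], and rounding by linear programming is standard [9,18].

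### 1.1 Description of the model under money caps and quantity caps

There is a set $B$ of buyers and a set $G$ of goods, each in unit supply. Let $V=B\cup G$ and $n=|V|$. Buyer $i$ has a budget $e_i>0$, and good $j$ has a price $p_j>0$.

Utilities are given by $m$ *segments*. A segment $s$ joins a buyer $i$ to a good $j$ and has a rate $U_s>0$. Several segments may join the same pair. Spending $x_s\in[0,t_s(p)]$ on $s$ gives utility $U_sx_s/p_j$, where

$$t_s(p)=\begin{cases}t_s&\text{for a \emph{money segment} with limit }t_s\in(0,\infty],\\ \ell_sp_j&\text{for a \emph{quantity segment} with limit }\ell_s\in(0,\infty).\end{cases}$$

The segment is *empty* if $x_s=0$ and *full* if $x_s=t_s(p)$. When a segment $s$ is under discussion, $i$ and $j$ denote its endpoints. We write $s\ni v$ if $v$ is one of them. All finite data are rational, and $L$ is their total bit length.

One unlimited segment is a linear utility. One money segment per pair is the model of [1], and several give spending constraint utilities. Quantity segments, possibly with one unlimited segment of smaller rate, give an arbitrary nondecreasing piecewise-linear, concave function of the quantity bought.

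We assume the following.

- **(A)** The limits of each buyer's money segments sum to at least her budget.
- **(B)** Each good has a money segment, or has quantity segments whose limits sum to more than 1.

Condition (A) contains both the assumption of [1] and the non-satiation condition of [9]. Condition (B) loses nothing, since a good violating it can be handed out at price zero and deleted.

The *quantity graph* $H$ has vertex set $V$, and has an edge $ij$ whenever a quantity segment joins $i$ and $j$. Its matching number is $\nu$. Since $H$ is bipartite, a vertex cover of size $\nu$ can be found in polynomial time.

### 1.2 Description of exact and approximate equilibria

A buyer optimizes by filling segments in decreasing order of bang-per-buck $U_s/p_j$. Let $1/\beta_i$ be the bang-per-buck at which she stops, and let $E=\sum_ie_i$. For $0\le\epsilon\le1$, a triple $(p,\beta,x)$ with $p,\beta>0$ and $0\le x_s\le t_s(p)$ is an *$\epsilon$-approximate equilibrium* if it satisfies:

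1. *Bang-per-buck constraints.* If $U_s\beta_i>(1+\epsilon)p_j$, then $s$ is full. If $(1+\epsilon)U_s\beta_i<p_j$, then $s$ is empty.
2. *Cash and clearing constraints.* For all $i$ and $j$, $\ |\sum_{s\ni i}x_s-e_i|\le\epsilon E$ and $|\sum_{s\ni j}x_s-p_j|\le\epsilon E$.
3. *Quantity constraints.* The quantity segments of good $j$ together receive at most $(1+\epsilon)p_j$ money.

For $\epsilon=0$ this is the usual notion of equilibrium. For $\epsilon>0$ it is weaker than the notion of [11,12], which requires exactly optimal bundles and a small relative error on every good.

All norms below are maximum norms or the matrix norms they induce.

## 2. The algorithm

### 2.1 Overview of the algorithm

We smooth the bang-per-buck constraints and obtain one equation for each vertex. When the variables of a vertex cover of $H$ are fixed, the other equations describe the minimum of a convex function. Releasing one cover variable changes the Jacobian by a nonnegative matrix of rank one. We show that the solution then remains unique and stable, which allows a second bisection around the first. A linear program makes the result exact.

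Scale money so that $E=1$, and replace every limit larger than 3 by 3. By constraints 2 and 3 such a segment is never full, so the exact and approximate equilibria do not change.

Fix an integer $W\ge\max(m,n,3)$ with $\log W=\mathrm{poly}(L)$ such that all budgets, rates and limits lie in $[1/W,W]$. We also require that the limits of any good without a money segment sum to at least $1+1/W$.

### 2.2 Modify an approximate equilibrium to an exact equilibrium

**Lemma 1.** *There is an $\epsilon_0=2^{-\mathrm{poly}(L)}$ such that any rational $\epsilon_0$-approximate equilibrium can be turned into an exact equilibrium in polynomial time.*

*Proof.* Let $(p,\beta,x)$ be $\epsilon$-approximate with $\epsilon\le1/(4W^2)$. Constraint 2 gives $p_j\le2$.

Each buyer $i$ spends at least $1/(2W)$, so she spends at least $1/(2W^2)$ on some segment. The good of that segment has price at least $1/(4W^2)$. The segment is not empty, so $\beta_i\ge1/(8W^3)$.

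Suppose $p_j<1/(16W^4)$. Then all segments of $j$ are full. This violates constraint 2 if $j$ has a money segment, and constraint 3 otherwise. Hence $p_j\ge1/(16W^4)$.

Now minimize $\theta\ge0$ over $(p',\beta',x',\theta)$ subject to these linear constraints:

- $p'_j\ge1/(16W^4)$, $\ \beta'_i\ge1/(8W^3)$ and $0\le x'_s\le t_s(p')$;
- $x'_s=t_s(p')$ if $s$ is full in $x$, and $U_s\beta'_i-p'_j\le\theta$ otherwise;
- $x'_s=0$ if $s$ is empty in $x$, and $p'_j-U_s\beta'_i\le\theta$ otherwise;
- $|\sum_{s\ni i}x'_s-e_i|\le\theta$ and $|\sum_{s\ni j}x'_s-p'_j|\le\theta$.

The given triple is feasible with $\theta=2\epsilon$. The program has size $\mathrm{poly}(L)$, independently of $\epsilon$, so its optimum is either 0 or at least $2^{-\mathrm{poly}(L)}$. For small enough $\epsilon_0$ the optimum is therefore 0. A solution with $\theta=0$ is an equilibrium. □

### 2.3 The smoothed market

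Let $\epsilon\in(0,1]$ be the desired accuracy. For a power of two $\delta<1$, put
$$R=\lceil\log_2(W/\delta)\rceil+4,\qquad \gamma=(2R+2)\delta .$$
Choose the largest $\delta$ with $n\gamma\le1$ and $16\gamma\le\epsilon$. Then $1/\delta=\mathrm{poly}(L/\epsilon)$. Fix rationals $u_s$ with $|u_s-\ln U_s|\le\delta$.

For $\pi\in\mathbb R^V$ define
$$p_j=\exp(\pi_j),\qquad \beta_i=\exp(\pi_i),\qquad x_s=t_s(p)\varphi_s,$$
where $\varphi_s$ is the number $(u_s+\pi_i-\pi_j)/\delta$ truncated to $[0,1]$. The supply of $j$ left by its quantity segments is
$$r_j=1-\sum_{\text{quantity }s\ni j}\ell_s\varphi_s .$$
With $r^+=\max(r,0)$ and $r^-=\max(-r,0)$, put
$$f_i=\sum_{s\ni i}x_s-e_i,\qquad f_j=p_jr_j^+-r_j^--\sum_{\text{money }s\ni j}x_s .$$
When $r_j\ge0$, we have $f_j=p_j-\sum_{s\ni j}x_s$.

The *core interval* is $[-2R,R]$ for a buyer and $[-R,1]$ for a good. Let $Q$ be the product of the core intervals, each extended by 1 at both ends. Let $\bar\pi_v$ be the point of the core interval nearest to $\pi_v$, and define
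$$g_v(\pi)=f_v(\pi)+\delta\pi_v+26m(\pi_v-\bar\pi_v).$$

On $Q$ we have $p_j<8$, $x_s\le24$ and $|f_v|\le25m$. Therefore
$$g_v<0\text{ on the lower face of }Q\text{ in coordinate }v,\qquad g_v>0\text{ on the upper face.}\tag{1}$$
Also, $g$ is $\Lambda$-Lipschitz on $Q$ with $\Lambda=100m/\delta$. At a rational point it can be evaluated to any number of bits in polynomial time.

**Lemma 2.** *A rational $\pi\in Q$ with $\|g(\pi)\|\le\delta$ yields a rational $\epsilon$-approximate equilibrium in polynomial time.*

*Proof.* Since $|\pi_v|\le2R+1$, we have $|f_v+26m(\pi_v-\bar\pi_v)|\le\gamma$. Hence $f_v\le\gamma$ unless $\pi_v$ is below its core interval, and $f_v\ge-\gamma$ unless it is above. We check that these bounds hold in the exceptional cases too.

If $\pi_i<-2R$, all segments of buyer $i$ are empty, so $f_i<0$. If $\pi_i>R$, all of them are full, so $f_i\ge0$ by (A). Thus $|f_i|\le\gamma$ for all buyers, and the total spending is at most $1+n\gamma\le2$.

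If $\pi_j<-R$, then $f_j\le p_j\le\delta$. If $\pi_j>1$, then $p_j$ exceeds the total spending, so $r_j>0$ and $f_j>0$. Thus $|f_j|\le\gamma$ for all goods.

If $r_j<0$, the bound on $|f_j|$ says that $|r_j|$ and the spending on money segments of $j$ sum to at most $\gamma$. So for either sign of $r_j$,
$$r_j\ge-\gamma,\qquad \Big|p_j-\sum_{s\ni j}x_s\Big|\le8\gamma .$$
Constraint 1 holds with error $\exp(2\delta)-1\le4\delta$. The triple is therefore $\epsilon/2$-approximate. Round $p$ and $\beta$ to rationals with relative error at most $\epsilon/(64m)$, keeping the rational fractions $\varphi_s$. The result is $\epsilon$-approximate. □

### 2.4 Stability

Call $T\subseteq V$ *starlike* if the edges of $H$ with both ends in $T$ have a common endpoint, or if there are no such edges. Put $\Gamma=2\Lambda^2/\delta^2$.

**Lemma 3.** *If $T$ is starlike, then for all $\pi,\pi'\in Q$,*
$$\|\pi-\pi'\|\le\Gamma\big(\|g_T(\pi)-g_T(\pi')\|+\|\pi_{V\setminus T}-\pi'_{V\setminus T}\|\big).$$

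*Proof.* The functions $\varphi_s$, $r_j^\pm$ and $\bar\pi_v$ are piecewise linear, so $g$ is smooth off finitely many hyperplanes. Off these hyperplanes, let $\varphi'_s\in\{0,1/\delta\}$ be the slope of $\varphi_s$ in $\pi_i$. Then
$$df_i=\sum_{s\ni i}t_s(p)\varphi'_s\,(d\pi_i-d\pi_j)+\sum_{\text{quantity }s\ni i}x_s\,d\pi_j,$$
$$df_j=\sum_{s\ni j}w_s\varphi'_s\,(d\pi_j-d\pi_i)+p_jr_j^+\,d\pi_j .$$
Here $w_s=t_s$ for a money segment. For a quantity segment, $w_s=\ell_sp_j$ if $r_j\ge0$, and $w_s=\ell_s$ otherwise.

So the Jacobian of $g$ is $A+N$, where $N$ comes from the last sum in $df_i$, and:

- $A$ has nonpositive off-diagonal entries, and each of its row sums is at least $\delta$;
- $N\ge0$ and $\|N\|\le\Lambda$, and $N_{ij}\ne0$ only if $i$ is a buyer, $j$ is a good and $ij\in H$.

These properties survive averaging. By continuity we may assume that $\pi$ and $\pi'$ lie on none of the hyperplanes. Integrating between them gives $g(\pi)-g(\pi')=J(\pi-\pi')$, where $J=A+N$ has the two properties and $\|J\|\le\Lambda$.

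The principal submatrix $A_{TT}$ also has the first property. Hence $A_{TT}^{-1}\ge0$ and $\|A_{TT}^{-1}\|\le1/\delta$. Since $T$ is starlike, $N_{TT}$ is supported on one row or one column, so $N_{TT}=ab^\top$ with $a,b\ge0$. The Sherman–Morrison formula gives
$$J_{TT}^{-1}=A_{TT}^{-1}-\frac{A_{TT}^{-1}N_{TT}A_{TT}^{-1}}{1+b^\top A_{TT}^{-1}a}.$$
The denominator is at least 1, so $\|J_{TT}^{-1}\|\le2\Lambda/\delta^2$. Solving the rows in $T$ for $\pi_T-\pi'_T$ proves the claim. □

### 2.5 Solving the equations

A *solver for $T$* receives a rational $\zeta\in(0,1)$ and rational values, within the ranges of $Q$, for the coordinates outside $T$. It returns a rational $\pi\in Q$ with those values and with $\|g_T(\pi)\|\le\zeta$. It is *efficient* if its time is polynomial in $L$, $\log(1/\delta)$ and the bit length of its arguments.

**Lemma 4.** *If $I\subseteq V$ contains no edge of $H$, then there is an efficient solver for $I$.*

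*Proof.* Fix the coordinates outside $I$. A money segment with both ends in $I$ contributes $t_s\varphi_s$ to $g_i$ and $-t_s\varphi_s$ to $g_j$. These are the partial derivatives of a convex function of $\pi_i-\pi_j$.

No quantity segment has both ends in $I$. So the remaining terms of $g_v$, for $v\in I$, form a function $h_v$ of $\pi_v$ alone. Moreover $h_v(\pi_v)-\delta\pi_v$ is nondecreasing. For a good this uses that $r_j$, and hence $p_jr_j^+-r_j^-$, is nondecreasing in $\pi_j$. Thus $g_I$ is the gradient of a $\delta$-strongly convex function $\Psi$.

On each of $O(m)$ intervals with rational endpoints, $h_v(\tau)$ has the form $(a+b\tau)\exp(\tau)+c+d\tau$, with coefficients computable to any precision. So $\Psi$ can be evaluated to any precision in polynomial time.

The ellipsoid method minimizes such a convex function over a box to additive error $\sigma$ in time polynomial in the input length and $\log(1/\sigma)$ [19, Section 4.3]. By (1), the exact minimizer is interior, so $g_I$ vanishes there. By strong convexity, the computed point is within $\sqrt{2\sigma/\delta}$ of it. Taking $\sigma=\delta\zeta^2/(2\Lambda^2)$ proves the lemma. □

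**Algorithm 1. Procedure Bisect$(T,v)$**

**Input:** A solver for a starlike set $T$; a vertex $v\notin T$; the coordinates outside $T\cup\{v\}$; an accuracy $\zeta$.
**Output:** A point $\pi\in Q$ with $\|g_{T\cup\{v\}}(\pi)\|\le\zeta$.

1. Put $\zeta'=\zeta/(5\Lambda\Gamma)$. All calls to the solver use accuracy $\zeta'$.
2. Call the solver with $\pi_v$ at the lower and at the upper end of its range, obtaining $\pi^-$ and $\pi^+$.
3. **While** $\pi^+_v-\pi^-_v>\zeta'$:
   - call the solver with $\pi_v=(\pi_v^-+\pi_v^+)/2$, obtaining $\pi$;
   - estimate $g_v(\pi)$ to within $\zeta'$;
   - replace $\pi^-$ by $\pi$ if the estimate is negative, and replace $\pi^+$ by $\pi$ otherwise.
4. Return $\pi^-$.

**Lemma 5.** *Bisect$(T,v)$ is a solver for $T\cup\{v\}$. It is efficient if the solver for $T$ is.*

*Proof.* By (1) and the update rule, $g_v(\pi^-)\le\zeta'$ and $g_v(\pi^+)\ge-\zeta'$ hold throughout. At termination, Lemma 3 gives $\|\pi^+-\pi^-\|\le3\Gamma\zeta'$. Hence
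$$g_v(\pi^-)\ge-\zeta'-3\Lambda\Gamma\zeta'\ge-\zeta .$$
The procedure makes $O(\log(R\Lambda\Gamma/\zeta))$ calls, with arguments of polynomial length. □

### 2.6 Running time and proof

**Theorem 6.** *If a market satisfies (A) and (B) and has $\nu\le2$, then an exact equilibrium can be computed in time polynomial in $L$.*

*Proof.* Take $\epsilon=\epsilon_0$ from Lemma 1, so that $\log(1/\delta)=\mathrm{poly}(L)$. Let $\{a,b\}$ be a vertex cover of $H$, and let $I=V\setminus\{a,b\}$.

Lemma 4 gives an efficient solver for $I$. Both $I$ and $I\cup\{a\}$ are starlike. So Bisect$(I,a)$ is an efficient solver for $I\cup\{a\}$, and Bisect$(I\cup\{a\},b)$ is one for $V$. Run the latter with $\zeta=\delta$, and apply Lemmas 2 and 1. □

**Theorem 7.** *If a market satisfies (A) and (B), then an $\epsilon$-approximate equilibrium can be computed in $(L/\epsilon)^{O(\nu+1)}$ time.*

*Proof.* By (1) and the Poincaré–Miranda theorem, $g$ has a zero $\pi^*\in Q$. Let $C$ be a vertex cover of size $\nu$, let $I=V\setminus C$, and put $\zeta=\delta/(4\Lambda\Gamma)$.

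For each $\pi_C$ on a grid of spacing $\zeta$, call the solver for $I$ with accuracy $\zeta$. Estimate $\|g(\pi)\|$ to within $\delta/4$, and accept if the estimate is at most $3\delta/4$. Lemma 2 applies to any accepted point.

For the grid point nearest to $\pi^*_C$, Lemma 3 gives $\|\pi-\pi^*\|\le2\Gamma\zeta$. Hence $\|g(\pi)\|\le\delta/2$, and this point is accepted. The grid has $O(R/\zeta)^\nu=(L/\epsilon)^{O(\nu)}$ points. □

## 3. The reduction

### 3.1 Overview of the reduction

We use the following result of Mehta [14, Theorem 14]. Let $F:[0,1]^2\to[0,1]^2$ be given by a circuit with rational constants and with gates $+$, $\max$ and multiplication by a rational constant. Then finding a fixed point of $F$ is PPAD-hard.

Truncate the inputs to $[0,1]$, so that $F$ maps $\mathbb R^2$ into $[0,1]^2$. It suffices to find a rational $z$ with $\|F(z)-z\|\le\epsilon$, for a suitable $\epsilon\le1$ of polynomial bit length. Indeed, record which argument attains each maximum at $z$. Minimizing $\|F(z')-z'\|$ over the points $z'$ at which the same choices are valid is a linear program of polynomial size. Its optimum is at most $\epsilon$, and so is 0 when $\epsilon$ is exponentially small. We fix such an $\epsilon$ for this section.

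We first write $F$ as a small perturbation of an average of three variables, which makes it monotone. We then compute it with minima, maxima and shifts only, which linear buyers can implement. Finally, three capped buyers amplify the outputs and feed them back. They supply three equations: one cancels the average, and the other two say that $F(z)\approx z$.

### 3.2 Modify the circuit to a monotone circuit

For $\xi\in\mathbb R^3$, put
$$z=(\xi_1-\xi_3,\ \xi_2-\xi_3),\qquad \mu=(\xi_1+\xi_2+2\xi_3)/4 .$$
Write $F=(F_1,F_2)$, and put $F_3=0$. A *shift* gate adds a rational constant to its operand. An *average* gate computes $(a+b)/2$.

**Lemma 8.** *In polynomial time one can compute an integer $K\ge4$ and a circuit with min, max, shift and average gates, whose outputs on input $\xi$ are*
$$y_k=\mu-F_k(z)/K\qquad(k=1,2,3).$$

*Proof.* We first clear denominators. Process the gates of $F$ in order, storing the inputs and all computed values multiplied by a positive integer $M$, initially 1. A constant $c$ becomes $Mc$, and sums and maxima are unchanged. At a multiplier $a/b$ with $b>0$, the new stored value is $a$ times the stored operand; we then multiply $M$ and all older stored values by $b$. Integer multiples are formed by doubling, adding and negating. This gives a polynomial-size circuit for $MF$ using only constants, sums, negations and maxima.

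We simulate this circuit gate by gate. For each value $v$ available so far, we keep nodes for both $\mu+v/\kappa$ and $\mu-v/\kappa$. Initially $\kappa=4$. We have
$$\mu+z_1/4=(2\xi_1+\xi_2+\xi_3)/4,\qquad \mu-z_1/4=(\xi_2+3\xi_3)/4,$$
and similarly for $z_2$. These, and $\mu$ itself, are averages of averages of the inputs.

A constant is simulated by two shifts of $\mu$. A negation swaps the two nodes. A maximum is simulated by the maximum of the two plus nodes and the minimum of the two minus nodes. For a sum, averaging the corresponding nodes gives $\mu\pm(v+v')/(2\kappa)$. In that case we average every older node with $\mu$ and double $\kappa$.

The size grows at most quadratically. Take $K=\kappa M$ at the end, with $y_3=\mu$. □

**Lemma 9.** *For rational $\sigma\in(0,1]$, the circuit of Lemma 8 can be replaced by one with only min, max and shift gates, whose outputs $\tilde y_k$ satisfy $|\tilde y_k-y_k|\le\sigma$ on $[-3,3]^3$. This takes time polynomial in the circuit size and the bit length of $\sigma$.*

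*Proof.* If $|a-b|\le D$, replace $(a,b)$ by
$$\big(\max(a,b)-D/4,\ \ \min(a,b)+D/4\big).$$
The sum is unchanged. The new difference is $|a-b|-D/2$, which lies in $[-D/2,D/2]$. Repeat with $D/2$, $D/4$, and so on. After $h$ rounds, the first entry is within $D2^{-h}$ of $(a+b)/2$.

Let the circuit have $N$ gates, and let $c$ be the sum of the absolute values of its shift constants. On $[-3,3]^3$, all its values have absolute value at most $3+c$. Replace each average by $h$ rounds as above, with $D=2(4+c)$ and $D2^{-h}\le\sigma/N$.

Every gate is 1-Lipschitz in the maximum norm. By induction, the error at the $t$-th original gate is at most $t\sigma/N\le1$. This also ensures that the operands of each average differ by at most $D$. □

Take $\sigma=\epsilon/(4K)$. Add a fourth input $\xi_0$, and add new gates computing
$$\max\big(\min(\tilde y_k,\ \xi_0+2/K),\ \xi_0-2/K\big)\qquad(k=1,2,3).\tag{2}$$
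Call the resulting circuit $\mathcal C$. Its three output gates are distinct and feed no other gate. Number its gates $v=1,2,\dots$ in topological order. Let $c^*$ be the sum of the absolute values of all its shift constants, and put
$$\eta=\frac{\epsilon}{4K(c^*+4)^2},\qquad \lambda=\frac1{48K},\qquad w_v=\eta^2\lambda^v,\qquad q_v=\frac{w_v}{3K}.$$

### 3.3 The market

It is convenient to allow general supplies, with prices and rates given per unit. Rescaling the unit of each good restores unit supplies.

There are four *input goods* $X_0,\dots,X_3$, each with supply 1. Each gate $v$ is also a good, with supply $q_v$. The exception is that each of the three output gates, called $O_1,O_2,O_3$, has supply $K+q_v$. The buyers are as follows.

- *Anchors.* A buyer with budget 1 values only $X_0$. For $k=1,2,3$, a buyer with budget $1/2$ values only $X_k$.
- *Gate $v=\min(a,b)$.* One buyer with budget $w_v$ has rate 1 for each of $a$, $b$ and $v$.
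- *Gate $v=\max(a,b)$.* There are two buyers, each with budget $w_v$. One has rate 1 for $a$ and $v$. The other has rate 1 for $b$ and $v$.
- *Gate $v=a+c$.* One buyer with budget $w_v$ has rate 1 for $a$ and rate $1+\eta c$ for $v$.
- *Inverters.* For $k=1,2,3$, a buyer with budget $K+1/2$ has rate 1 for $X_k$. She also has one quantity segment for $O_k$, with rate 4 and limit $K$.

All segments other than these three quantity segments are unlimited. Every buyer and every good has an unlimited segment. So (A) and (B) hold, and equilibria exist [9] and have positive prices.

Fix an equilibrium. The gate buyers have total budget at most $\eta^2$. Therefore
$$1\le p(X_0)\le1+\eta^2,\qquad 1/2\le p(X_k)\le K+2\quad(k=1,2,3).\tag{3}$$

Evaluate $\mathcal C$ on these four prices, replacing each shift by $c$ with multiplication by $1+\eta c$. Let $P_v$ be the resulting value of gate $v$. Since $\eta c^*\le1/2$, the product of the multipliers along any path lies in $[1/2,2]$. So $1/4\le P_v\le3K$.

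**Lemma 10.** *Every gate good has price $p(v)=P_v$, and each inverter buys exactly $K$ units of her good $O_k$.*

*Proof.* We use induction on $v$, so the operands of $v$ have the stated prices. Inspection of the three gate types shows two facts:

- if $p(v)>P_v$, no buyer of gate $v$ buys good $v$;
- if $p(v)<P_v$, some buyer of gate $v$ spends her whole budget on good $v$.

Suppose $p(v)>P_v\ge1/4$. The buyers of later gates have total budget at most $4\lambda w_v$. They therefore buy fewer than $16\lambda w_v=q_v$ units of $v$. If $v$ is an output, its inverter buys at most $K$ units. The good is not sold out, a contradiction. Hence $p(v)\le P_v$.

If $v=O_k$, then (2) and (3) now give
$$Kp(v)\le(K+2\eta)(1+\eta^2)<K+1/2 .$$
So the inverter can afford $K$ units. She prefers them to $X_k$, because $4/p(v)>2\ge1/p(X_k)$. She therefore buys exactly $K$ units.

In every case, $q_v$ units remain for the gate buyers. If $p(v)<P_v\le3K$, one of them demands more than $w_v/(3K)=q_v$ units, a contradiction. □

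### 3.4 Size of the market and proof

Define the *signal* of a good to be $(p-1)/\eta$, where $p$ is its price. Let $\xi_k$ be the signal of $X_k$, and let $o_k$ be the signal of $O_k$. Define $z$ and $\mu$ from $(\xi_1,\xi_2,\xi_3)$ as in Section 3.2.

**Lemma 11.** *In every equilibrium, $\|F(z)-z\|\le\epsilon$.*

*Proof.* By Lemma 10, the clearing condition for $X_k$, $k=1,2,3$, is
$$p(X_k)=\tfrac12+\big(K+\tfrac12-Kp(O_k)\big)+d_k,$$
where $d_k\in[0,\eta^2]$ is the money spent on $X_k$ by gate buyers. In terms of signals,
$$|\xi_k+Ko_k|\le\eta,\qquad 0\le\xi_0\le\eta .\tag{4}$$
By Lemma 10, (2) and (3), we have $K|o_k|\le2+K\eta+2\eta^2$. Hence $|\xi_k|\le3$.

Next we compare the signals with the values of $\mathcal C$ on the input $(\xi_0,\dots,\xi_3)$. Those values have absolute value at most $c^*+3$. Min and max gates act exactly on signals. A shift by $c$ turns a signal $\xi$ into $\xi+c+\eta c\xi$.

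It follows by induction that the error at a gate is at most $\eta(c^*+4)$ times the sum of $|c|$ over the shifts up to that gate. This bound is at most 1, so every signal has absolute value at most $c^*+4$, as the induction requires. The error at the outputs is thus at most $\eta c^*(c^*+4)$.

Put $\alpha=-K\mu$, and let $[\,\cdot\,]$ denote truncation to $[-2,2]$. Combining the last bound with Lemmas 8 and 9, (2) and (4), we obtain
$$\big|\xi_k-[F_k(z)+\alpha]\big|\le\theta\qquad(k=1,2,3),\tag{5}$$
where
$$\theta=K\big(\sigma+\eta+\eta c^*(c^*+4)\big)+\eta\le\epsilon/2 .$$

We claim that the truncation in (5) has no effect. Recall that $0\le F_k\le1$. If $\alpha>\theta$, then (5) makes $\xi_1,\xi_2,\xi_3$ positive, so $\alpha=-K\mu<0$, a contradiction. If $\alpha<-1-\theta$, then (5) makes them negative, so $\alpha>0$, again a contradiction. Hence $|F_k(z)+\alpha|\le1+\theta<2$.

Now subtract (5) for $k=3$ from (5) for $k=1,2$. The term $\alpha$ cancels and $F_3=0$, so $|z_k-F_k(z)|\le2\theta\le\epsilon$. □

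**Theorem 12.** *Computing an exact equilibrium of a Fisher market with separable utilities, given in binary, is PPAD-complete under all of the following restrictions:*

- *three buyer–good pairs have a utility of the form $U\min(y,\ell)$ in the quantity $y$, and all other utilities are linear;*
- *every buyer values at most three goods, and values at least one of them linearly.*

*For these markets it is also PPAD-hard to compute an $\epsilon$-approximate equilibrium when $\epsilon$ is given in binary.*

*Proof.* The circuit $\mathcal C$ has polynomial size, and $K$, $\eta$, $w_v$ and $q_v$ have polynomial bit length. So the market is constructed in polynomial time, and it obeys the restrictions.

From any equilibrium, compute
$$z_k=\big(p(X_k)-p(X_3)\big)/\eta\qquad(k=1,2).$$
By Lemma 11 and Section 3.1, this yields a fixed point of $F$ in polynomial time.

Exact equilibrium is in PPAD for separable piecewise-linear, concave utilities when every buyer has a good that never satiates her [9]. The last statement of the theorem follows from Lemma 1. □

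The quantity graph of our market consists of three disjoint edges. Together with Theorem 6, this gives the dichotomy.

**Corollary 13.** *Let $\mathcal H$ be a family of bipartite graphs closed under taking subgraphs, with isolated vertices ignored. Consider exact equilibrium for markets that satisfy (A) and (B) and whose quantity graph lies in $\mathcal H$. The problem is solvable in polynomial time if no graph in $\mathcal H$ has three disjoint edges, and is PPAD-hard otherwise.*

## 4. Conclusion and Open Problems

We have determined how far linear and spending constraint markets can be extended toward piecewise-linear, concave utilities, in terms of where the quantity breakpoints lie. Under (A) and (B), any number of them can be handled exactly in polynomial time if two vertices cover them all. Three on disjoint pairs already make the problem PPAD-hard.

One question is whether Theorem 6 has a strongly polynomial or combinatorial counterpart. Our algorithm uses the ellipsoid method and is weakly polynomial.

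Another question concerns budgets. Our hard markets have budgets of exponentially different sizes. We do not know the complexity of exact equilibrium with a constant number of quantity caps when all budgets are equal.
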